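# RNNs are not Transformers, by Swapping: A Short Proof of the IsTree Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wen, Dang and Lyu (2024) separates Transformers from Recurrent Neural Networks (RNNs) on the problem of deciding whether an $n$-vertex graph is a tree. A constant-size Transformer solves it with a Chain of Thought (CoT) of length $O(n)$, whereas an RNN with $o(n)$ bits of memory fails with any length of CoT. Their Transformer runs depth-first search in nine layers. We give a self-contained proof that does not search the graph. Following a classical observation of Dénes, it swaps two array entries for each edge and tests whether the resulting permutation is a single cycle. Three layers and one kind of attention head carry this out. The RNN bound is a one-paragraph pigeonhole argument, which gives $\Omega(n\log n)$ bits.

## 1 Introduction

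A Transformer can consult any earlier token, while an RNN sees the past only through its state. Wen, Dang and Lyu (2024) showed that CoT does not remove this difference, even on a task that does not ask for retrieval. Their main theorem (Theorem 4.7) concerns IsTree, the problem of recognizing a tree from its list of edges.

Nearly all the work in their proof lies in building the Transformer. To take one step of depth-first search, the model must recover the parent of the current vertex, find the next incident edge, skip that edge if it leads to the parent, and detect repeated visits. Finding the *next* edge is the delicate part. The construction counts occurrences of vertices, stores the counts as rounded reciprocals, approximates the map $1/j\mapsto 1/(j+1)$, and proves that attention tolerates the error. This suggests a question:

> *Does a Transformer have to search a graph in order to recognize a tree?*

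**Our Contributions.** We show that it does not, and reprove the theorem in full.

1. **Swaps replace search.** The algorithm is a sequence of array assignments. The addresses for the swaps can be read from the input at fixed offsets, so each step needs only one lookup by content: the latest write to a cell. Stacks, parents, occurrence counts and the approximation argument all disappear. The CoT has at most $4(n-1)$ tokens, about twice as many as the original.
2. **Pigeonhole replaces the communication reductions.** A variant of the original hard instances gives the RNN bound directly, with an extra factor of $\log n$.

## 2 Related Works

**Chain of Thought and Graph Algorithms.** The closest work is Wen et al. (2024), whose model and statement we adopt. Dutta et al. (2026) realize depth-first search with two hard-attention layers, but each of their CoT steps is a real vector encoding the state of the search. Li et al. (2026) simulate general Word RAM programs with at least logarithmic overhead, using growing width, continuous CoT, or an added recurrent layer. The simulation of Brösamle (2026) uses depth and width that grow with the word size. These results do not give constant size together with $O(n)$ discrete tokens.

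**Attention as Memory.** Reading a cell by attending to its latest write is a standard device, used by Pérez et al. (2021) and Li et al. (2026). Matching integers through quadratic scores appears in Feng et al. (2023) and Wen et al. (2024). Our Lemmas A.1 and A.2 are versions of their building blocks, and we prove both.

**Trees and Transpositions.** The correspondence between trees and factorizations of an $n$-cycle into $n-1$ transpositions is due to Dénes (1959). Tsujie and Uchiumi (2022) relate such products to walks around the faces of an embedded graph. Our contribution is to use this criterion as the CoT, together with the next-token rule that makes it easy to implement.

**Streaming Algorithms.** Wen et al. (2024), following Henzinger et al. (1998), encode a bit string in two stars. We use more stars. Bounds of order $n\log n$ are already known for streaming connectivity (Salamon, 2012, also by pigeonhole) and cycle-freeness (Sun and Woodruff, 2015), so we claim no novelty for that order.

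## 3 Preliminaries

**IsTree and CoT.** A simple graph on $[n]=\{1,\dots,n\}$, with $n\ge2$ and any number $m$ of edges in any order, is presented as

$$\texttt{<s>},\ u_1,\sim,v_1,\ \dots,\ u_m,\sim,v_m .$$

The vocabulary $V$ consists of $[n]$ and a constant number of special tokens, including $\texttt{<s>}$, $\sim$, YES and NO. A model repeatedly appends its most probable next token until it produces YES or NO. The tokens generated before the answer form the CoT. The model *solves* IsTree if it answers correctly on every input.

**Embeddings.** Let $x_k$ be the token at position $k$ if that token is a vertex, and $0$ otherwise. The input column at position $k$ holds $x_k$ in its first coordinate, one indicator for each special token, and the number $k$. Its other coordinates are zero. The output is tied to the word embedding: if the last column ends as $z$, then vertex $i$ has logit $iz_1$, and a special token has its own coordinate of $z$ as logit.

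One point needs a convention. The original proof has the model output arbitrary vertices, but $iz_1$ is monotone in $i$, so no vertex $1<i<n$ can be the unique maximizer. We prove the theorem under each of two conventions.

- *Quadratic embedding:* vertex $i$ also carries $i^2$ in the second coordinate, so its logit is $iz_1+i^2z_2$.
- *Linear embedding:* the embedding is exactly that of Wen et al., and ties go to the smallest vertex.

**Numerical Precision.** For an odd precision $p$, the representable numbers are the multiples of $\varepsilon=2^{-(p-1)/2}$ of absolute value at most $M=1/\varepsilon-\varepsilon$. As in the original proof, each operation, including softmax, is evaluated exactly and then rounded to the nearest representable number.

**Transformers.** A layer acts on columns $X_1,X_2,\ldots\in\mathbb R^d$ in two steps. First, each attention head adds $\sum_{j\le k}\lambda_jW^VX_j$ to column $k$, where $\lambda$ is the softmax of the scores $\langle W^KX_j,W^QX_k\rangle/\sqrt d$ over $j\le k$. Second, a ReGLU feed-forward network (FFN) adds $W_3\big(\mathrm{ReLU}(W_1y+b_1)\odot(W_2y+b_2)\big)$ to each resulting column $y$. *Constant size* means constant depth, dimension, FFN width and number of heads, with $p=O(\log n)$. The weights may depend on $n$, as those of Wen et al. do.

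**Recurrent Neural Networks.** An RNN with $B$ bits of memory has at most $2^B$ states and a fixed initial state. Its next state is an arbitrary function of the current state, token and position. Its prediction is a function of its state.

## 4 Can IsTree Be Solved Without Search?

**Theorem 4.1.**

1. *A constant-size Transformer solves IsTree with at most $4(n-1)$ tokens of CoT. Three layers suffice with the quadratic embedding, and four with the linear embedding.*
2. *For $n\ge8$, an RNN that solves IsTree, with any length of CoT, has at least $\frac n2\log_2\lfloor n/4\rfloor$ bits of memory. In particular, $o(n)$ bits do not suffice.*

The complete proof is in Appendix A.

**Proof Sketch.** An RNN with too few states confuses two forests of stars. The same additional edges turn one of them into a tree and create a triangle in the other.

The Transformer first rejects unless $m=n-1$. Starting from the identity array, it swaps $A[u]$ and $A[v]$ for each edge $(u,v)$, using $A[0]$ as a temporary cell. The graph is a tree exactly when the result is an $n$-cycle, which is tested by following the permutation from $1$. Each assignment prints the value assigned. Position $k$ computes the cell $w_k$ to which its token was written and the cell $r_k$ to be read next. It then copies the token at the latest position $j$ with $w_j=r_k$, or prints $r_k$ if there is none. ∎

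For example, the input $\texttt{<s>},1,\sim,2,2,\sim,3$ ends at position $7$ and continues as follows.

| position $k$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|
| token $x_k$ | 3 | 1 | 2 | 1 | 1 | 3 | 1 | 2 | 3 |
| cell written, $w_k$ | 0 | 0 | 1 | 2 | 0 | 2 | 3 | 0 | 0 |
| cell to read, $r_k$ | 1 | 2 | 0 | 2 | 3 | 0 | 1 | 2 | 3 |
| next token | 1 | 2 | 1 | 1 | 3 | 1 | 2 | 3 | YES |

## 5 Conclusion and Discussion

The IsTree separation needs only two abilities from attention: looking back a fixed distance, and recalling the latest value stored under a key. This agrees with the view of Wen et al. that retrieval accounts for the gap. Like theirs, our construction uses one token per vertex and concerns representation rather than learning. We have not determined whether fewer layers suffice.

## A Omitted Proofs

### A.1 Building Blocks

**Lemma A.1 (Arithmetic).** *An FFN of constant width can set each coordinate to any sum of a constant number of terms of the forms $\beta$, $\alpha\beta$, $\mathbf 1[\alpha>0]\beta$ and $\mathbf 1[\alpha=0]\beta$. Here $\alpha,\beta$ are affine functions of the column, and $\alpha$ takes integer values.*

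*Proof.* A hidden unit computes $\mathrm{ReLU}(\alpha)\beta$. Use the identities $1=\mathrm{ReLU}(1)$ and $\alpha=\mathrm{ReLU}(\alpha)-\mathrm{ReLU}(-\alpha)$, together with

$$\mathbf 1[\alpha>0]=\mathrm{ReLU}(\alpha)-\mathrm{ReLU}(\alpha-1),\qquad \mathbf 1[\alpha=0]=\mathbf 1[\alpha+1>0]-\mathbf 1[\alpha>0].$$

One more affine term cancels the old value of the coordinate. ∎

We take $d$ to be a perfect square and put $L=2n^2$, which will bound all sequence lengths. The absence of overflow is checked at the end of Section A.2.2.

**Lemma A.2 (Lookup).** *Suppose that each column $j\le L$ holds $1$, $j$, an integer key $\kappa_j$, and $\kappa_j^2$. Let the integer query $q_k$ be an affine function of column $k$. Let $j^*$ be the largest $j\le k$ among those minimizing $|\kappa_j-q_k|$. Then one head can copy any chosen coordinates of column $j^*$ exactly into unused coordinates of column $k$.*

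*Proof.* The query vector $p\sqrt d\,(q_k,1)$ and the key vector $(2L\kappa_j,\ j-L\kappa_j^2)$ give the score

$$p\,\big(j-L(\kappa_j-q_k)^2+Lq_k^2\big).$$

Positions differ by less than $L$, so for fixed $k$ these scores are distinct multiples of $p$, and the largest is at $j^*$. The other positions have total weight at most $\sum_{i\ge1}e^{-pi}<\varepsilon/2$. The rounded weights are therefore $1$ at $j^*$ and $0$ elsewhere. ∎

### A.2 Proof of Theorem 4.1

#### A.2.1 The RNN Lower Bound

Let $g=\lfloor n/4\rfloor\ge2$. Form $g$ stars with centers $1,\dots,g$ as follows. Join each center $c$ to the leaf $g+c$, and join each vertex $v>2g$ to an arbitrary center $f(v)$. List these edges in the order of their leaves. The choices of $f$ give $g^{n-2g}$ input prefixes of equal length.

If $2^B<g^{n-2g}$, then two choices $f\ne f'$ lead to the same state. Pick $v$ with $f(v)=a\ne b=f'(v)$. To both prefixes append the edges joining $g+b$ to $v$ and to $g+c$ for every center $c\notin\{a,b\}$. These edges join leaves, so both graphs are simple. For $f$, they connect star $b$ to every other star exactly once, giving a tree. For $f'$, the vertices $b,v,g+b$ form a triangle. The RNN ends both inputs in the same state at the same position, so it generates the same continuation and fails on at least one. Hence a correct RNN has $B\ge(n-2g)\log_2g\ge\frac n2\log_2 g$. ∎

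#### A.2.2 The Transformer Upper Bound

**Algorithm for IsTree.** Start with $A[v]=v$ for $v\in[n]$ and a temporary cell $A[0]$. Every assignment below prints the value assigned.

> 1. If $m\ne n-1$, answer NO.
> 2. For $i=1,\dots,m$, perform $A[0]\leftarrow A[u_i]$, then $A[u_i]\leftarrow A[v_i]$, then $A[v_i]\leftarrow A[0]$.
> 3. Perform $A[0]\leftarrow A[1]$ once, and then $A[0]\leftarrow A[A[0]]$ a further $n-2$ times. Answer NO as soon as one of these assignments has printed $1$.
> 4. Answer YES.

The algorithm prints at most $4(n-1)$ values, all in $[n]$.

**Lemma A.3 (after Dénes).** *The algorithm answers YES if and only if the graph is a tree.*

*Proof.* We may assume $m=n-1$. Let $\pi$ be the permutation $v\mapsto A[v]$ of $[n]$ after line 2. Line 3 computes $\pi(1),\dots,\pi^{n-1}(1)$, so the answer is YES exactly when $\pi$ is an $n$-cycle.

A swap moves values only along its edge. Thus, after each swap, every cycle of the current permutation lies within one component of the graph of edges processed so far. If $\pi$ is an $n$-cycle, the graph is therefore connected, and with $n-1$ edges it is a tree.

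Conversely, in a tree each new edge joins two different components, so its endpoints lie on different cycles. Exchanging their successors merges those two cycles. After $n-1$ swaps, the $n$ initial cycles have become one. ∎

**The Next-Token Rule.** Let $t_k$ indicate that token $k$ is $\sim$, and put $x_k=t_k=0$ for $k\le0$. With $T=3(n-1)$ and $h_k=\mathbf 1[k>2T+1]$, define

$$
\begin{aligned}
c_k&=t_kx_{k-1}+t_{k-1}x_k,\\
w_k&=c_{k-T},\\
r_k&=c_{k-T+2}+\mathbf 1[k=2T+1]+h_kx_k,\\
\nu_k&=\mathbf 1[k=1]+t_{k-1}\mathbf 1[k\ne T+1]+h_k\mathbf 1[x_k=1].
\end{aligned}
$$

Let $a_k=x_j$ for the largest $j\le k$ with $w_j=r_k$, and let $a_k=r_k$ if there is no such $j$. The rule for the token after position $k$ is

$$\text{NO if }\nu_k>0;\qquad\text{otherwise YES if }k=2T+n;\qquad\text{otherwise }a_k.\tag{1}$$

**Lemma A.4.** *Starting from any input graph, rule (1) generates the values printed by the algorithm, followed by its answer.*

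*Proof.* The input ends at $k=3m+1$, where either $k=1$ or $t_{k-1}=1$. If $m\ne n-1$, then $\nu_k>0$ and the rule answers NO at once.

Let $m=n-1$, so that the input ends at $T+1$. We argue by induction on $k\ge T+1$. No printed token is $\sim$, so $c_{3i}=u_i$ and $c_{3i+1}=v_i$ for $i\in[m]$, and every other $c_j$ is zero. This gives the following values, for $i\in[m]$.

| $k$ | $T+3i-2$ | $T+3i-1$ | $T+3i$ | $2T+1$ | $>2T+1$ |
|---|---|---|---|---|---|
| $(w_{k+1},r_k)$ | $(0,u_i)$ | $(u_i,v_i)$ | $(v_i,0)$ | $(0,1)$ | $(0,x_k)$ |

Comparing with lines 2 and 3, the assignment that prints token $k+1$ is $A[w_{k+1}]\leftarrow A[r_k]$. A cell being read holds the last value written to it, or its own index if it has never been written. The value printed is therefore $a_k$. Input positions do not interfere: they have $w_j=0$, and the algorithm writes cell $0$ before it first reads it.

For $k\ge T+1$, the first two terms of $\nu_k$ vanish and the third is the test in line 3. If that test never succeeds, line 3 ends at position $2T+1+(n-1)=2T+n$, where the rule answers YES. ∎

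**Construction of the Transformer.** We implement (1) with the quadratic embedding. Every head comes from Lemma A.2 and every FFN from Lemma A.1.

1. **Layer 1.** The attention is zero. The FFN stores $1$, $k^2$, $x_k^2$ and $h_k$.

2. **Layer 2.** For each $s\in\{1,T-2,T-1,T,T+1\}$, a head with key $j$ and query $k-s$ copies $x_{k-s}$, $x_{k-s}^2$ and $t_{k-s}$. If $k-s<1$, it selects position $1$, where all three values are zero as required. The FFN stores $w_k$, $r_k$, $\nu_k$ and
$$w_k^2=t_{k-T}\,x_{k-T-1}^2+t_{k-T-1}\,x_{k-T}^2 .$$
There is no cross term because $t_jx_j=0$ for all $j$.

3. **Layer 3.** A head with key $w_j$ and query $r_k$ copies $w_{j^*}$ and $x_{j^*}$. Then $a_k=r_k+\mathbf 1[w_{j^*}=r_k]\,(x_{j^*}-r_k)$, so the FFN can set
$$z_1=2a_k,\qquad z_2=-1,\qquad z_{\rm YES}=5n^2\,\mathbf 1[k=2T+n],\qquad z_{\rm NO}=6n^2\nu_k .$$

Vertex $i$ receives the logit $a_k^2-(i-a_k)^2$, which is at most $4n^2$ because $0\le a_k\le2n$. The special tokens other than YES and NO have logit at most $1$, and logit $0$ when the current token is a vertex. Hence the token prescribed by (1) has the largest logit, by a margin of at least $1$. Its probability exceeds every other by at least $(1-1/e)/|V|$.

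It remains to choose the precision. An input has at most $3\binom n2+1\le L$ tokens, and a run with a nonempty CoT reads at most $2T+n\le L$ tokens. Apart from softmax outputs, all weights and intermediate values are integers of absolute value at most $p\cdot n^{O(1)}$. Take $p$ to be the least odd integer above $C\log_2 n$, for a sufficiently large constant $C$. Then all these integers are represented exactly, and the probability gap exceeds $\varepsilon$ and so survives rounding. Lemmas A.3 and A.4 complete the proof for the quadratic embedding. ∎

#### A.2.3 Decoding with the Linear Embedding

Only the last step used the quadratic coordinate. Without it, we can output a vertex $a$ by making the logits of exactly $a,\dots,n$ round to the largest number $M$. Enlarge $C$ so that $M\ge3n^2$, and make three changes.

- In Layer 1, a head with zero scores averages the indicator of $\texttt{<s>}$. It stores $\rho_k$, the rounding of $1/k$.
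- Layer 3 stores $a_k$ and $\eta_k=\nu_k+\mathbf 1[k=2T+n]$. It sets $z_1=0$, and sets $z_{\rm YES}$ and $z_{\rm NO}$ as before.
- In a new Layer 4, a head with key $j$ and query $a_k$ copies $\rho_{j^*}$. One ReGLU unit then sets $z_1=M\cdot\mathrm{ReLU}(1-\eta_k)\,(\rho_{j^*}+\varepsilon)$.

If $\eta_k>0$, all vertex logits vanish and the correct answer wins as before.

Otherwise $a=a_k$ lies in $[n]$ and $a\le k$, so $j^*=a$. Since $|\rho_a-1/a|\le\varepsilon/2$, the product $M(\rho_a+\varepsilon)$ exceeds $M/a$ by between $1/4$ and $3/2$. Rounding either moves it by at most $\varepsilon/2$ or lowers it to $M$. In both cases $M/a\le z_1\le M/a+2$. Thus $iz_1$ rounds to $M$ for every $i\ge a$, while for $i<a$,

$$iz_1\le(a-1)(M/a+2)\le M-M/n+2n\le M-1 .$$

All special tokens have logit $0$. The most probable tokens are therefore exactly $a,\dots,n$, with the same probability gap as before, and the smallest of them is $a$. This completes the proof of Theorem 4.1. ∎
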